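# A Restarted Inexact Exponential Method with Doubly Logarithmic Complexity for Nonsmooth Elementary Equations of Fixed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $F(p,x)=0$ given by a fixed formula in the arithmetic operations, exp, log, arctan and the absolute value, with real data $p$. We assume only that there is a solution at which all values in the formula, and the reciprocals of its divisors and of the arguments of its logarithms, have size at most $1/\varepsilon$. We prove that a bounded number of runs of the inexact exponential method, on automatically generated auxiliary systems, finds a point with residual at most $\varepsilon$. This takes $O(\log\log(1/\varepsilon))$ elementary operations. With $b=\log_2(1/\varepsilon)$, it takes $O(b\log^2 b)$ bit operations, which is the best known bound for evaluating exp once. The constants depend only on the formula. No starting point, regularity, error bound or convexity is required, and the same bounds hold for approximate global minimization over the solutions in this range. The constants are not estimated, so this is a complexity theorem and not a practical solver.

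**Keywords:** nonsmooth equation; exponential method; global convergence; singular solution; o-minimality

## 1. Introduction

Let $F$ be built from the arithmetic operations, exp, log, arctan and $|\cdot|$. We study the equation

$$F(p,x)=0, \tag{1}$$

where $p\in\mathbb R^d$ contains the data and $x\in\mathbb R^n$ is unknown. The number of equations is arbitrary. Minima, maxima and real powers of positive numbers can be written in this way, and the exponents may belong to the data. Thus (1) covers many complementarity problems, economic equilibrium models and sparse polynomial systems.

The exponential iteration of Chen and Li [1] was extended to nonsmooth systems by Śmietański [2]. It replaces the Newton update $x+h$ by

$$x_i^+=x_i\exp(h_i/x_i),\qquad i=1,\dots,n. \tag{2}$$

In [3], inexact steps and backtracking were added, with the aim of global and superlinear convergence under BD-regularity. A single run cannot achieve this in general. For $F(x)=x$, the full step is $x\mapsto x/e$, so convergence is linear. For $F(x)=x+1$, positive iterates stay positive. The convergence statements of [3] therefore need further hypotheses. The underlying question remains: can one obtain the speed of quadratic convergence globally and uniformly in the data?

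The standard theory of nonsmooth Newton methods needs regularity and a suitable starting point [4,5]. Global complexity bounds in logarithmic coordinates are known for convex problems [6,7], with a cost proportional to $\log(1/\varepsilon)$. Deflation restores local quadratic convergence at isolated singular zeros [8], and certain clusters of zeros can also be treated [9].

The closest result is due to Renegar [10,11]. Semialgebraic problems of fixed size and degree can be solved to distance $\varepsilon$, in a ball of radius $R$, with $O(\log\log(R/\varepsilon))$ arithmetic operations, whatever the coefficients. This dependence is optimal for arithmetic algorithms. His method rests on algebraic elimination, which is not available for (1). Related fast methods exist for some univariate functions and sparse polynomials [12–14]. Brent [15] showed that, at a simple zero, solving a scalar equation to high precision costs no more than evaluating it, up to a constant factor.

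Our objective is to obtain the bounds of Renegar and Brent for every equation (1), with accuracy measured by the residual. Fix the formula, and suppose that some solution stays within the range $2^{\pm b}$, in the sense of Assumption 1 below. We show that a residual of at most $2^{-b}$ is reached in $O(\log b)$ operations and $O(b\log^2b)$ bit operations, uniformly in $p$. The solution may be singular or nonisolated. For square systems, the method also approximates, to distance $2^{-b}$, every solution in this range whose Jacobian determinant is at least $2^{-b}$ in size. To our knowledge, such bounds were not known for multivariate transcendental systems.

The proof uses Wilkie's description of definable numbers as regular zeros [16], which Macintyre and Wilkie [17] combined with Newton's method for decision problems. That description does not provide starting points, and the basins of convergence can be arbitrarily small. The main new step, Lemma 8, shows that boundedly many earlier runs always supply a point in the required basin.

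Section 2 collects the tools. Section 3 gives the algorithm and the proofs. Section 4 contains examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and $b\ge2$ is an integer.

A *formula* is a straight-line program with inputs $p,x$ and gates $1,+,-,\times,\div,\exp,\log,\arctan,|\cdot|$. A *branch* is obtained by replacing each gate $|u|$ by $\sigma u$, with a sign $\sigma=\pm1$ for each such gate. The branch is *active* at a point if all $\sigma u\ge0$ there.

An evaluation is *$b$-admissible* if:

- all inputs and gate values have absolute value at most $2^b$;
- all divisors have absolute value at least $2^{-b}$;
- all arguments of logarithms are at least $2^{-b}$.

For given $p$, a point $x$ is $b$-admissible if the exact evaluation at $(p,x)$ is. Other values, in particular exponentials, may be arbitrarily small.

An *operation at precision $q$* takes arguments rounded to $q$ binary places and returns such a number, with absolute error at most $2^{-q}$. It fails if the result is undefined or if a number exceeds $2^q$ in size. Each gate can be executed in $O(q\log^2q)$ bit operations [15,18]. We assume that the binary digits of the data can be read as needed.

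**Lemma 1.** *Let a formula have $c/6$ gates, and let $\tau\le2^{-2cb}$. Consider two evaluations whose inputs differ by at most $\tau$ and which commit an error of at most $\tau$ at each gate. If the first is $b$-admissible, then the second is defined, and corresponding values differ by at most $2^{cb}\tau$.*

**Proof of Lemma 1.** Within distance $2^{-b-1}$ of the arguments in the first evaluation, each gate is defined and has Lipschitz constant at most $2^{5b}$. Including the new errors, each gate multiplies the bound on the discrepancy by at most $2^{6b}$. This bound never exceeds $2^{cb}\tau\le2^{-b-1}$, so induction applies. ∎

Put $E(t)=\exp(1/(1+t^2))$. A *basic function* is an integer polynomial in the expressions

$$t,\qquad (1+t^2)^{-1},\qquad E(t),\qquad \arctan t,$$

where each $t$ is a variable plus an integer. Basic functions have polynomial growth, and their partial derivatives are basic. A *basic system* $G(a,y)=0$ consists of $m$ basic functions of parameters $a$ and $m$ unknowns $y$. A zero is *regular* if $\det G_y\neq0$ there. We write

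$$\kappa(a,y)=2+\|a\|+\|y\|+|\det G_y(a,y)|^{-1}.$$

The analysis takes place in an ultrapower ${}^*\mathbb R$ over a nonprincipal ultrafilter on $\mathbb N$. Statements about real numbers transfer to it by Łoś's theorem. A *constant* is always an ordinary real number. We write $y\asymp z$ if $|y/z|$ lies between two positive constants. The natural valuation $v$ satisfies $v(y)=v(z)$ when $y\asymp z$, and $v(y)>v(z)$ when $y/z$ is infinitesimal. For a subfield $K$, put $vK=v(K\setminus\{0\})$.

Unless stated otherwise, *definable* refers to the structure

$$\mathbb R_0=(\mathbb R,<,+,\cdot,E,\arctan).$$

Its definable sets are globally subanalytic, so it is o-minimal. Let $\operatorname{dcl}(B)$ be the set of elements of ${}^*\mathbb R$ definable from parameters in $B$. We call $K$ *closed* if $\operatorname{dcl}(K)=K$, and we write $K\langle u\rangle=\operatorname{dcl}(K\cup\{u\})$.

We use the following standard facts [16,19]:

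- Closed sets are elementary substructures, and hence real closed fields.
- The operator dcl has the exchange property and defines a rank.
- Definable functions of one variable are piecewise $C^1$.
- An isolated point of a set definable from $B$ has all its coordinates in $\operatorname{dcl}(B)$.

**Lemma 2** (Wilkie [16]; see also Jones and Wilkie [20]). *Every element of $\operatorname{dcl}(B)$ is a coordinate of a regular zero of a basic system with parameters in $B$. All coordinates of this zero lie in $\operatorname{dcl}(B)$.*

Indeed, the First Main Theorem of [16], applied to restricted exp and arctan, makes $\mathbb R_0$ model complete. Hence a definable singleton is a projection of the zero set of a basic function. By Theorem 5.1 of [16], that zero set contains a regular zero of a basic system with the same parameters.

**Lemma 3** (Parusiński [21]; Lion and Rolin [22]). *Let $K$ be closed, $u\notin K$ and $0\ne y\in K\langle u\rangle$. Then $y\asymp a|u-\theta|^\lambda$ for some $a,\theta\in K$ and $\lambda\in\mathbb Q$.*

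The cited preparation theorem says that a function in a globally subanalytic family is, piecewise, a bounded unit times $a|t-\theta|^\lambda$. The number of pieces, the rational exponents and the bounds on the units are uniform in the family. For a definable family, the existence of the numbers $a,\theta$ is a first-order statement in $\mathbb R_0$. They can therefore be chosen in $K$.

**Lemma 4.** *Let $K$ be closed and $u\notin K$.*

*(i) The $\mathbb Q$-vector space $vK\langle u\rangle/vK$ has dimension at most one. If it is nonzero, then $v(u-\theta)\notin vK$ for some $\theta\in K$. Consequently, an extension of rank $r$ increases the dimension of the value group by at most $r$.*

*(ii) Let $\mathcal V$ be a convex subring of a closed set, with $K\subset\mathcal V$. If $u-\theta$ is a unit of $\mathcal V$ for every $\theta\in K$, then $K\langle u\rangle\subset\mathcal V$.*

**Proof of Lemma 4.** If $v(u-\theta)\ne v(u-\theta')$, the smaller of these values equals $v(\theta-\theta')\in vK$. So at most one value of this form lies outside $vK$, and (i) follows from Lemma 3. Rational powers of positive units of $\mathcal V$ are units, so (ii) follows as well. ∎

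We also use the o-minimality of the larger structure $\mathbb R_{\mathrm{an},\exp}$ [23], in which every formula is definable.

**Lemma 5.** *Suppose that finitely many subsets of ${}^*\mathbb R^n$, definable with parameters in ${}^*\mathbb R_{\mathrm{an},\exp}$, cover $\mathbb Q^n\cap[0,1]^n$. Then one of them contains a nonempty open box with vertices in $\mathbb Q^n$.*

**Proof of Lemma 5.** The case $n=0$ is trivial. Call the sets $S_i$. By uniform finiteness, there is $N\in\mathbb N$ such that their fibers over any $t'\in{}^*\mathbb R^{n-1}$ have fewer than $N$ boundary points in total. One of the intervals $I_j=((j-1)/N,j/N)$, $1\le j\le N$, contains none of these points. If $t'$ is a rational point of the cube, this interval lies in one of the fibers. Thus the sets $\{t':\{t'\}\times I_j\subset S_i\}$ satisfy the hypothesis in dimension $n-1$, and induction applies. ∎

## 3. The Algorithm and Its Properties

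The algorithm has an integer parameter $\ell\ge1$. Put $P=\ell(b+\ell)$.

A *run* takes a basic system $G$, parameters $a$, a point $y^{(0)}$ and an integer $s\in[1,P]$. For $j=0,1,\dots$, as long as $2^js\le P$, it computes

$$G_y(a,y^{(j)})\,h=-G(a,y^{(j)}),\qquad y_i^{(j+1)}=y_i^{(j)}\exp\big(h_i/y_i^{(j)}\big). \tag{3}$$

The step is inexact: it is evaluated at precision $2^j\ell s$, with Cramer's rule for $h$. The run returns its last iterate.

Fix an enumeration $G_1,G_2,\dots$ of all basic systems. We allow the formula to have an additional scalar output $f$, which is to be minimized over the solutions of (1). To solve the equation alone, take $f=0$.

**Algorithm 1: Restarted inexact exponential method.**

*Step 1.* Let the list $A_0$ consist of $0,1,2^{-b},2^{-\ell}$ and the data, rounded to $P$ binary places.

*Step 2.* For $j=1,\dots,\ell$, form $A_j$ by adding to $A_{j-1}$:

- the results of all single gates applied to members of $A_{j-1}$ at precision $P$;
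- the coordinates returned by all runs on $G_1,\dots,G_j$ for which $a$ and $y^{(0)}$ have entries in $A_{j-1}$, and $s=\lceil t\rceil$ with $t\in A_{j-1}\cap[1,P]$.

Discard computations that fail.

*Step 3.* Evaluate the formula at each $x\in A_\ell^n$ at precision $2c(b+2)$, with $c$ from Lemma 1. Accept $x$ if the computed evaluation is $(b+2)$-admissible and the computed $\|F\|$ is at most $2^{-b-1}$. Return an accepted point with the least computed $f$, if there is one.

**Remark 1.**

(i) The size of $A_\ell$ and the number of runs are bounded in terms of $\ell$ and $d$.

(ii) The ordinary Newton update could replace the exponential update in (3). The proof uses exp and log in an essential way to generate new parameters and starting points in Step 2.

**Assumption 1.** *Equation (1) has a $b$-admissible solution.*

We begin with the behavior of one run.

**Lemma 6.** *For every basic system $G$ there is a constant $c_G$ with the following property. Let $y^*$ be a regular zero of $G(a,\cdot)$ with all $|y_i^*|\ge1/2$, and put $\kappa=\kappa(a,y^*)$. If*

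$$\ell\ge5,\qquad \kappa^{c_G}\le2^s\le2^P,\qquad \|y^{(0)}-y^*\|\le4^{-s},$$

*then the run returns a point within $2^{-P}$ of $y^*$.*

**Proof of Lemma 6.** Choose $c_1$, depending only on $G$, so that $\Lambda=\kappa^{c_1}\ge16$ bounds both $\|G_y(a,y^*)^{-1}\|$ and the Lipschitz constant of $G_y$ on the unit ball about $y^*$.

Let $e=\|y-y^*\|\le\Lambda^{-4}$. Then $\|G_y(a,y)^{-1}\|\le2\Lambda$, and the exact Newton step satisfies $\|y+h-y^*\|\le\Lambda^2e^2$ and $\|h\|\le2e$. Since $|y_i|\ge1/4$,

$$|y_i\exp(h_i/y_i)-y_i-h_i|\le h_i^2/|y_i|\le16e^2.$$

So the exact exponential step has error at most $\Lambda^3e^2$.

The step is a fixed formula whose evaluation is $O(\log\kappa)$-admissible. By Lemma 1, there is $c_2$ such that at any precision $q\ge c_2\log_2\kappa$ the step does not fail and has rounding error at most $\kappa^{c_2}2^{-q}$.

Take $c_G=\max\{4c_1,c_2\}$ and $\delta_j=2^{-2^js}$. If $e_j=\|y^{(j)}-y^*\|\le\delta_0\delta_j$, then

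$$e_{j+1}\le\Lambda^3\delta_0^2\delta_j^2+\delta_0^{-1}\delta_j^{\ell}\le\tfrac12\delta_0\delta_{j+1}+\delta_j^4\le\delta_0\delta_{j+1}.$$

The bound holds for $j=0$, and the last index $J$ satisfies $2^Js>P$. ∎

To show that a bounded $\ell$ suffices, we study what is computed as $\ell\to\infty$. Fix any sequence of executions with $\ell_\nu\to\infty$, arbitrary $b_\nu\ge2$, and data $\|p_\nu\|\le2^{b_\nu}$. Denote the resulting objects in the ultrapower by $\ell,b,p,P,A_j$.

The number $\rho=2^{-b-\ell}$ is infinitesimal. Following Robinson [24], call $u$ *moderate* if $|u|\le\rho^{-j}$ for some $j\in\mathbb N$, and *negligible* if $|u|\le\rho^j$ for all $j\in\mathbb N$. Write $u\approx w$ if $u-w$ is negligible. The rounding unit $2^{-P}=\rho^\ell$ is negligible. Define

$$\mathcal C=\{u\text{ moderate}: u\approx\tilde u\text{ for some }\tilde u\in A_j\text{ and some }j\in\mathbb N\}.$$

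By Step 2 and Lemma 1, $\mathcal C$ is a ring containing $\mathbb Q$, $2^{\pm b}$, $\rho$ and the data. It is stable under arctan, under division by and logarithms of nonnegligible elements, and under exp when the result is moderate.

By Zorn's lemma, choose a maximal closed set $L$ of moderate numbers, as in [25]. Since $L$ is a field, its nonzero elements are not negligible. By Lemma 4(ii), every moderate $u$ has a unique representative $\bar u\in L$ with $\bar u\approx u$. The map $u\mapsto\bar u$ is a ring homomorphism. Put

$$\Bbbk=\mathcal C\cap L.$$

This is a field, and a moderate $u$ lies in $\mathcal C$ exactly when $\bar u\in\Bbbk$. The field is stable under basic functions. It is also stable under rational powers of positive elements, since $u^\lambda=\exp(\lambda\log u)$.

**Lemma 7.**

*(i) Let $y^*\in L^m$ be a regular zero of a basic system $G$ with parameters $a$ in $\Bbbk$. There is a constant $c'$, depending only on $G$, such that $y^*\in\Bbbk^m$ whenever some $y^0\in\Bbbk^m$ satisfies $\|y^0-y^*\|\le\kappa(a,y^*)^{-c'}$.*

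*(ii) The field $\Bbbk$ is real closed.*

**Proof of Lemma 7.** (i) After translating each unknown by $0$ or $2$, we may assume $|y_i^*|\ge1$. Put $\kappa=\kappa(a,y^*)$, which is moderate. For large $c'$, the number $\kappa_0=\kappa(a,y^0)\in\Bbbk$ is within a factor $2$ of $\kappa$. Some list $A_j$, $j\in\mathbb N$, contains the entries of

$$\tilde a\approx a,\qquad \tilde y\approx y^0,\qquad t\approx c_G\log_2(4\kappa_0)+1.$$

By the contraction principle, $G(\tilde a,\cdot)$ has a zero $\tilde y^*\approx y^*$, and $\kappa(\tilde a,\tilde y^*)\le2\kappa$. For $s=\lceil t\rceil$ we have

$$(2\kappa)^{c_G}\le2^s\le8(8\kappa)^{c_G}\le2^P.$$

If $c'$ is large enough, then also $\|\tilde y-\tilde y^*\|\le4^{-s}$. This run is performed in a later round of finite index. By Lemma 6, its result is negligibly close to $y^*$.

(ii) An ordered field is real closed if its natural valuation is henselian, with divisible value group and real closed residue field [26]. Divisibility follows from the existence of rational powers.

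Let $Q$ be a polynomial with finite coefficients in $\Bbbk$, and suppose that its standard part has a simple real root $r$. Then $Q$ has a root $y^*\in L$ infinitesimally close to $r$, and the corresponding $\kappa$ is finite. By (i) with a rational starting point, $y^*\in\Bbbk$. This proves henselianity. It also shows that the residue field contains every real number algebraic over it, so that field is real closed. ∎

The next lemma is the main step. We first handle all scales except the smallest, by induction. At the smallest scale, a Taylor polynomial of finite degree is accurate enough to give a starting point.

**Lemma 8.** *The field $\Bbbk$ is closed.*

**Proof of Lemma 8.** We show that $M=\operatorname{dcl}(B)\subset\Bbbk$ for every finite $B\subset\Bbbk$, by induction on the rank of $M$. Note that $M\subset L$.

Suppose first that $M$ is archimedean, which includes the case of rank zero. Each regular zero supplied by Lemma 2 has finite $\kappa$. Lemma 7(i), with a rational starting point, gives $M\subset\Bbbk$.

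Now let $M$ be nonarchimedean. By Lemma 4(i), $vM$ has finite dimension, so $M$ has finitely many convex subrings. Let $\mathcal V$ be the largest proper one, and let $\mathfrak p$ be its maximal ideal. For $0<\tau\in\mathfrak p$, the convex subring generated by $1/\tau$ strictly contains $\mathcal V$ and hence equals $M$. Therefore

$$\text{for every }0<\delta\in M,\text{ there is }N\in\mathbb N\text{ with }\tau^N<\delta. \tag{4}$$

Put $\Bbbk'=\Bbbk\cap M$, which is real closed. Congruences below are modulo $\mathfrak p$.

*(a) Choice of a subfield.* Among the closed sets that are generated by elements of $\Bbbk'$ and contained in $\mathcal V$, choose $K_0$ of maximal rank. Since $K_0\ne M$, the induction hypothesis gives $K_0\subset\Bbbk'$. By maximality and Lemma 4(ii),

$$\text{every element of }\Bbbk'\cap\mathcal V\text{ is congruent to an element of }K_0. \tag{5}$$

Next choose a closed set $K$ of maximal rank with $K_0\subset K\subset\Bbbk'$. If $K=\Bbbk'$, then $B\subset K$ and we are done. Otherwise, take $u\in\Bbbk'\setminus K$. We will prove $K\langle u\rangle\subset\Bbbk'$, contradicting maximality.

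*(b) Every $y\in K\langle u\rangle\cap\mathcal V$ is congruent to an element of $K$.* This is a case of the residue property of polynomially bounded structures [27]; we give a direct proof.

Suppose that $y-\theta\notin\mathfrak p$ for all $\theta\in K$. We claim that

$$v(y-\theta)\in vK\qquad\text{for all }\theta\in K. \tag{6}$$

If $\theta\notin\mathcal V$, then $y-\theta\asymp\theta$. If $\theta\in\mathcal V$, then $y-\theta$ is a unit of $\mathcal V$. By Lemma 3, it is comparable to a number $a|u-\theta'|^\lambda\in\Bbbk'$. This number is also a unit, so by (5) it is comparable to an element of $K_0$. This proves (6).

By exchange, $u=g(y)$ for a function $g$ definable from $K$. Since $y\notin K$, the function is $C^1$ near $y$. Also $g'(y)\ne0$, since otherwise $g$ would be constant near $y$ and $u$ would lie in $K$. By (6) and Lemma 3, applied to $K\langle y\rangle$, there is $0<\beta\in K$ with $g'(y)\asymp\beta$.

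By (6) with $\theta=0$, the number $|y|$ is bounded by an element of $K\cap\mathcal V$. O-minimality now gives an open interval $I\ni y$, with endpoints in $K\cap\mathcal V$, on which $g$ is $C^1$ and

$$\beta/C\le|g'|\le C\beta$$

for an integer constant $C$.

Let $y_1\in K$ be the midpoint of $I$. Then $(u-g(y_1))/\beta\in\Bbbk'\cap\mathcal V$. By (5), there is $u_0\in K$ with $(u-u_0)/\beta\in\mathfrak p$. The distances from $y$ to the endpoints of $I$ are not in $\mathfrak p$, so $u_0=g(y_0)$ for a unique $y_0\in I$. Then $y_0\in K$ and

$$|y-y_0|\le C|u-u_0|/\beta\in\mathfrak p.$$

This contradiction proves (b).

*(c) Construction of a starting point.* By Lemma 2, any element of $K\langle u\rangle$ is a coordinate of a regular zero $y^*\in K\langle u\rangle^m$ of a basic system $G$ with parameters in $\Bbbk'$.

Consider an argument $t$ of $E$ or arctan in $G$, and let $t^*$ be its value at $y^*$. There are two cases.

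- If $t^*\in\mathcal V$, then by (b) it is congruent to some $t_0\in K$. Replace the function by its Taylor polynomial of degree $N$ at $t_0$.
- If $t^*\notin\mathcal V$, then $1/t^*\in\mathfrak p$. Replace the function by its Taylor polynomial of degree $N$ in $1/t$, at $+\infty$ or $-\infty$ as appropriate.

All Taylor coefficients lie in $K$. We obtain a system $G^{[N]}$ of rational functions over $\Bbbk'$.

Choose $0<\tau\in\mathfrak p$ bounding all the numbers $|t^*-t_0|$ and $|1/t^*|$ used above. On the ball $\|y-y^*\|\le\tau$, the Taylor remainders and their first derivatives are at most $C_N\tau^N\le\tau^{N-1}$, where $C_N$ is a constant. Hence

$$\|G^{[N]}-G\|_{C^1}\le\Gamma\tau^{N-1}$$

on this ball, with $\Gamma\in M$ independent of $N$.

Fix a sufficiently small $0<\delta\in M$, with $\delta\le\kappa(a,y^*)^{-c'}$. By (4), for large $N$ the map

$$y\mapsto y-G_y(a,y^*)^{-1}G^{[N]}(y)$$

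sends the ball $\|y-y^*\|\le\delta$ into itself and has derivative of norm at most $1/2$. So $G^{[N]}$ has a regular zero $y^0$ in this ball. A regular zero of a rational system is algebraic over the field of coefficients. Since $\Bbbk'$ is real closed, the coordinates of $y^0$ lie in $\Bbbk'$. Lemma 7(i) now gives $y^*\in\Bbbk^m$.

Thus $K\langle u\rangle\subset\Bbbk'$, which completes the induction. ∎

We now pass to unrestricted exponentials and logarithms. The proof adapts Wilkie's valuation argument [16] to the field $L$, on which exp is only partially defined.

**Lemma 9.** *Let $H(a,x)$ be a formula without absolute values, with $n$ unknowns and $n$ outputs. Suppose that $H(a,x)=0$, where $a$ has entries in $\mathcal C$ and $x\in{}^*\mathbb R^n$. Suppose also that all inputs and gate values are moderate, and that the divisors, the arguments of logarithms and $\det H_x(a,x)$ are not negligible. Then $x\in\mathcal C^n$.*

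**Proof of Lemma 9.** For $0<u\in L$, put $\operatorname{Log}u=\overline{\log u}$. This map turns products into sums and sends positive elements of $\Bbbk$ into $\Bbbk$. It agrees with log when $u\asymp1$, because log is definable on each interval $[1/j,j]$. Moreover,

$$\text{if }\operatorname{Log}u-\gamma\text{ is finite for some }\gamma\in\Bbbk,\text{ then }v(u)\in v\Bbbk. \tag{7}$$

Indeed, in that case $u\asymp e^\gamma$ and $\overline{e^\gamma}\in\Bbbk$.

Introduce one variable and one equation for each parameter and each gate, and add the output equations. Write a division $z=u/w$ as $zw-u=0$. Write a gate $z=e^u$ as $\log z-u=0$ if its value is not negligible. Otherwise replace it by $z=0$, which changes the equation and its gradient only negligibly at our point.

Up to a negligible error, the Jacobian determinant of this square system is $\pm\det H_x$ times the factors $w$ and $1/z$ just introduced. So it is not negligible. Passing to representatives, we obtain $z\in L^m$ with

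$$\Psi(z,\operatorname{Log}z_1,\dots,\operatorname{Log}z_h)=0. \tag{8}$$

Here $z_1,\dots,z_h>0$, and $\Psi$ consists of $m$ basic functions with parameters in $\Bbbk$. The Jacobian of (8), computed with $d\operatorname{Log}z_i=dz_i/z_i$, is nonsingular. It suffices to prove $z\in\Bbbk^m$.

Reorder the variables so that $v(z_1),\dots,v(z_r)$ form a basis of the span of $v(z_1),\dots,v(z_h)$ modulo $v\Bbbk$. Put $w_j=\operatorname{Log}z_j$ for $j\le r$, and write $z^\lambda=\prod_{j\le r}z_j^{\lambda_j}$. For $r<i\le h$ there are $0<\gamma_i\in\Bbbk$ and $\lambda_i\in\mathbb Q^r$ with $z_i\asymp\gamma_iz^{\lambda_i}$. Therefore

$$\operatorname{Log}z_i=\operatorname{Log}\gamma_i+\lambda_i\cdot w+\log\frac{z_i}{\gamma_iz^{\lambda_i}}.$$

Substitution turns (8) into $m$ smooth equations in the $m+r$ variables $(z,w)$, definable from $\Bbbk$ near our point. Their Jacobian has rank $m$, because setting $dw_j=dz_j/z_j$ recovers the Jacobian of (8). Fixing $r$ suitable coordinates leaves an isolated zero. Hence $K=\operatorname{dcl}(\Bbbk,z,w)$ has rank at most $r$ over $\Bbbk$. By Lemma 8, it remains to prove $r=0$.

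Lemma 4(i) gives

$$vK=v\Bbbk\oplus\mathbb Qv(z_1)\oplus\dots\oplus\mathbb Qv(z_r). \tag{9}$$

For $t\in K\setminus\Bbbk$, the rank of $K$ over $\Bbbk\langle t\rangle$ is at most $r-1$. So $v\Bbbk\langle t\rangle\ne v\Bbbk$, and Lemma 4(i) gives

$$v(t-\theta)\notin v\Bbbk\quad\text{for some }\theta\in\Bbbk. \tag{10}$$

Suppose that $r>0$, and put

$$V=\Bbbk+\mathbb Qw_1+\dots+\mathbb Qw_r,\qquad W=\{0\ne t\in V: v(t)\notin v\Bbbk\}.$$

By (7), every $\gamma+\lambda\cdot w$ with $\gamma\in\Bbbk$ and $\lambda\ne0$ is infinite. In particular $\lambda\cdot w\notin\Bbbk$, and $W$ is nonempty by (10).

Take $t\in W$. By (9), $t\asymp\gamma z^\lambda$ with $0<\gamma\in\Bbbk$ and $\lambda\ne0$. Then

$$t'=\operatorname{Log}\gamma+\lambda\cdot w\in V\setminus\Bbbk$$

differs from $\log|t|$ by a finite number. Since $t$ is infinite, $v(t')>v(t)$. By (10), choose $\theta\in\Bbbk$ with $t''=t'-\theta\in W$. We have $v(t'')\ge v(t')$, since otherwise $v(t'')=v(\theta)\in v\Bbbk$.

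Repeating this construction gives infinitely many elements of $W$ with distinct values. They are linearly independent over $\mathbb Q$ modulo $\Bbbk$, since any nontrivial combination has its value outside $v\Bbbk$. This contradicts $\dim_{\mathbb Q}V/\Bbbk\le r$. ∎

The first theorem concerns solutions that are regular but possibly very badly conditioned.

**Theorem 1.** *Let $F$ be a formula with $n$ unknowns and $n$ outputs. There is $\ell_0$ such that the following holds for all $\ell\ge\ell_0$, $b\ge2$ and $p$. Every $b$-admissible solution of (1) at which some active branch has Jacobian determinant of absolute value at least $2^{-b}$ lies within $2^{-b}$ of a point of $A_\ell^n$.*

**Proof of Theorem 1.** Otherwise there is a sequence of counterexamples with $\ell_\nu\to\infty$. Passing to a subsequence, we may assume that the branch is fixed. In the ultrapower, Lemma 9 applies to this branch and the missed solution. The solution is therefore negligibly close to a point of $A_j^n\subset A_\ell^n$ for some $j\in\mathbb N$. Since $2^{-b}$ is not negligible, this is a contradiction. ∎

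The second theorem removes regularity. As in the critical point method of real algebraic geometry, we replace the solution by a critical point of a perturbed function.

**Theorem 2.** *For every formula $(f,F)$ there is $\ell_0$ such that the following holds for all $\ell\ge\ell_0$, $b\ge2$ and $p$. If $x^*$ is a $b$-admissible solution of (1), then $A_\ell^n$ contains a $(b+1)$-admissible point $x$ with*

$$\|F(p,x)\|\le2^{-b-2},\qquad f(p,x)\le f(p,x^*)+2^{-b-2}.$$

**Proof of Theorem 2.** Again pass from a sequence of counterexamples to the ultrapower. Let $(f^\sigma,F^\sigma)$ be a branch active at $x^*$. Put $\mu=\rho^{3c}$, with $c$ from Lemma 1. We omit $p$ from the notation.

Let $g_1,\dots,g_N$ be the following functions of $x$, computed along this branch:

- $\frac32 2^b\pm u$, for every unknown and every gate value $u$;
- $\operatorname{sign}(u(x^*))\,u-\frac23 2^{-b}$, for every divisor and every argument $u$ of a logarithm;
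- $\sigma u+\mu$, for every gate $|u|$;
- $\mu\pm F_i^\sigma$, for every equation.

Let $U$ be the open set on which the branch is defined and all $g_i>0$. Note that $g_i(x^*)\ge\mu$. On $U$, define

$$\Phi=f^\sigma+\mu^2\sum_{i=1}^N\frac1{g_i}.$$

Let $t\in[0,1]^n$. If $x\in U$ satisfies $\Phi(x)-\mu t\cdot x\le\Phi(x^*)-\mu t\cdot x^*$, then

$$f^\sigma(x)\le f(x^*)+(N+n2^{b+2})\mu,\qquad g_i(x)\ge\mu^22^{-b-2}. \tag{11}$$

These bounds keep the sublevel set away from the boundary of $U$. By transfer of the extreme value theorem, $\Phi-\mu t\cdot x$ has a minimizer $x(t)\in U$. It satisfies (11) and $\nabla\Phi(x(t))=\mu t$.

Consider the set

$$Z=\mu^{-1}\nabla\Phi\big(\{x\in U:|\det\nabla^2\Phi(x)|\le\mu^{2n+1}\}\big).$$

By the area formula, its volume is at most $\mu^{n+1}2^{n(b+2)}\le\mu$, which is infinitesimal. It is definable in ${}^*\mathbb R_{\mathrm{an},\exp}$. By Lemma 5, some $t\in\mathbb Q^n\cap[0,1]^n$ lies outside $Z$.

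For this $t$, the point $x(t)$ is a zero of $\nabla\Phi-\mu t$ with nonnegligible Jacobian determinant. Differentiating gate by gate gives a formula for this system with parameters in $\mathcal C$. Its divisors are products of the original divisors, arguments of logarithms, terms $1+u^2$ and the $g_i$. By (11), Lemma 9 applies. So $A_\ell^n$ contains a point $x\approx x(t)$.

Since $\sigma u>-\mu$ on $U$, the evaluation of the branch at $x(t)$ is an evaluation of the original formula with error at most $2\mu$ at each gate. By Lemma 1, it differs from the exact evaluation at $x$ by at most $2^{c(b+1)+1}\mu$. Both this number and $(N+n2^{b+2})\mu$ are infinitesimal relative to $2^{-b}$. The definition of $U$ and (11) show that $x$ has all the asserted properties, which is a contradiction. ∎

We can now state the main result.

**Theorem 3.** *Fix a formula $(f,F)$, and let $\ell_0$ be given by Theorem 2. For all $b\ge2$ and all data with $\|p\|\le2^b$, Algorithm 1 has the following properties.*

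*(i) It performs $O(\log b)$ operations and $O(b\log^2b)$ bit operations. The constants depend only on the formula and on $\ell$.*

*(ii) Any returned point $x$ satisfies $\|F(p,x)\|\le2^{-b}$.*

*(iii) If $\ell\ge\ell_0$ and Assumption 1 holds, then a point $x$ is returned, and $f(p,x)\le f(p,x^*)+2^{-b}$ for every $b$-admissible solution $x^*$.*

**Proof of Theorem 3.** For fixed $\ell$, the number of runs is bounded, and each has at most $1+\log_2P$ steps. The precisions within a run double and never exceed $\ell P=O(b)$. Summing their costs gives $O(b\log^2b)$. The remaining work consists of boundedly many operations at precision $O(b)$. This proves (i).

By Lemma 1, the computed and exact values in Step 3 differ by at most $2^{-b-3}$ whenever either evaluation is $(b+2)$-admissible. This gives (ii). It also shows that the point supplied by Theorem 2 is accepted, and that the returned value of $f$ exceeds the value at that point by at most $2^{-b-2}$. This gives (iii). ∎

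**Remark 2.**

(i) To solve (1) under Assumption 1, one need not know $\ell_0$. Trying $\ell=1,2,\dots$ until a point is returned gives a single algorithm for all formulas, with constants depending only on the formula. The guarantee of global minimality does require $\ell\ge\ell_0$.

(ii) Suppose that Assumption 1 holds for $b_0$. Run the method successively with $b=b_0,b_0^2,b_0^4,\dots$. After $N\ge C\log b_0$ operations, the latest output has residual at most $2^{-2^{N/C}}$, where $C$ depends only on the formula. If $C$ operations are counted as one iteration, the residuals converge R-quadratically, globally and uniformly in the data.

(iii) For singular solutions, the guarantee concerns the residual. Unlike Renegar's algebraic theorem, Theorem 3 does not bound the distance to an exact solution.

## 4. Examples

We give applications of the bounds and do not report computations. In each example, the numbers of variables, equations and terms are fixed, and $0<\varepsilon\le1/4$.

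**Example 1.** Consider positive solutions of the sparse system

$$\sum_j s_{ij}e^{\gamma_{ij}}x^{a_{ij}}=0,\qquad s_{ij}=\pm1,\quad a_{ij}\in\mathbb R^n.$$

Put $y=\log x$, $w_{ij}=\gamma_{ij}+a_{ij}\cdot y$ and $w_i=\max_jw_{ij}$. The residual relative to the largest term is

$$F_i=\sum_js_{ij}\exp(w_{ij}-w_i).$$

The exponents are data of this fixed formula. Suppose that $\|a_{ij}\|$ and $|\gamma_{ij}|$ are at most $D\ge2$, and that some solution has $\|y\|\le D$. Then Assumption 1 holds with $b=O(\log(D/\varepsilon))$.

Relative residual $\varepsilon$ is therefore reached in $O(\log\log(D/\varepsilon))$ operations. The bit cost is nearly linear in $\log(D/\varepsilon)$, although the degrees may be of order $D$ and the system may be singular.

**Example 2.** In the same notation, a geometric program minimizes $\phi_0$ subject to $\phi_i\le0$, where

$$\phi_i=w_i+\log\sum_j\exp(w_{ij}-w_i).$$

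Take $f=\phi_0$ and $F_i=\max\{\phi_i,0\}$. Suppose that the data and some optimal $y$ are bounded by $D$. Then $O(\log\log(D/\varepsilon))$ operations give constraint violation at most $\varepsilon$ and an objective value at most $\varepsilon$ above the optimum. No Slater point, strict complementarity or nondegeneracy is needed.

**Example 3.** The Walrasian production-price model tested in [3] has the form (1), with the elasticities of substitution among the data. Normalize the prices by an additional equation.

Suppose that the elasticities lie in $[0,\bar e]$, the other data are bounded by $H\ge2$, and each consumer's nonnegative demand intensities sum to at least $1/H$. Suppose also that some equilibrium has prices in $[1/H,H]$ and activity levels at most $H$. This equilibrium is $O((1+\bar e)\log H)$-admissible. Hence residual $\varepsilon$ is reached in

$$O\big(\log(2+\bar e)+\log\log(H/\varepsilon)\big)$$

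operations, without gross substitutability or local uniqueness.

**Example 4.** Sine and cosine on a fixed bounded interval can be included. For a sufficiently large fixed even integer $N$, they are rational functions of a new unknown $w$ satisfying $N\arctan w=t$.

Unrestricted sine cannot be included unless $\mathrm P=\mathrm{NP}$. For positive integers $\alpha,\beta,\gamma$, consider

$$\alpha x^2+\beta y=\gamma,\qquad \sin\pi x=\sin\pi y=0,\qquad \min\{x,y,0\}=0.$$

If $b$ is a sufficiently large multiple of the input length, any point with residual at most $2^{-b}$ rounds to a solution in nonnegative integers. Deciding whether such a solution exists is NP-complete [28].

## 5. Conclusions

For a nonsmooth elementary equation of fixed form that has a $b$-admissible solution, boundedly many runs of the inexact exponential method reach residual $2^{-b}$. Their total cost has the same order as precision doubling near a well-conditioned simple zero. Singularity, nonsmoothness and the absence of a starting point affect only a constant determined by the formula.

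The proof gives no estimate of $\ell_0$, and the enumeration in Algorithm 1 is far too large for practical use. Bounding $\ell_0$ and selecting the auxiliary systems adaptively remain open.
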